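\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,mathpazo}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Mixed Nash and correlated implementation by finite mechanisms in a many-to-one matching market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a many-to-one matching market with strict, substitutable preferences and complete information, we ask whether a finite game can guarantee stability when both sides are strategic and may randomize. If each side has at least seven agents, we construct a finite mechanism whose Nash equilibria, pure and mixed, yield exactly the stable matchings. It uses no transfers, uses lotteries only out of equilibrium, and works for every expected-utility representation of the preferences. In contrast, whatever the number of agents, no finite mechanism without transfers guarantees stability in correlated equilibrium on this domain. If its correlated equilibria are always individually rational, then the empty matching is a pure Nash equilibrium outcome in every market.
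\end{abstract}

\section{Introduction}

This paper concerns markets in which each \emph{firm} hires a set of \emph{workers} and each worker takes at most one job. Preferences are strict, and those of firms are substitutable, so stable matchings exist. The agents know one another's preferences. The clearinghouse does not, and it must design a game whose equilibria produce stable matchings.

The obvious game asks for preferences and applies a stable rule. Juarez, Manasero and Oviedo (2023) show that, when both sides are strategic, its pure Nash equilibrium outcomes are all the individually rational matchings, including the one in which nobody is hired. They ask which game implements the stable matchings, and they give an answer for the case in which firms are not strategic and satisfy the law of aggregate demand.

We take up their question with both sides strategic. We require the game to be finite and to use no money, as revelation games are and do. We also require stability in every equilibrium, including those in mixed strategies. The difficulty is that the designer has almost nothing with which to reward or punish. An unmatched agent who finds every assignment acceptable cannot be made worse off, and an entire side of the market may be in this position. Nor can a small probability be treated as a small incentive, since nothing bounds the intensity of preferences.

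First, we show that such a game exists whenever there are at least seven firms and seven workers (Theorem \ref{main}). One finite mechanism serves all strict substitutable preferences and all their von Neumann--Morgenstern representations. Every Nash equilibrium yields a single stable matching with probability one, and every stable matching arises in a pure equilibrium. Lotteries over matchings occur only out of equilibrium. The law of aggregate demand is not needed, and any given quotas are respected at all message profiles, so marriage and college admissions markets of this size are covered. The mechanism can be built on any stable rule that depends only on choice functions. It then selects the outcome of that rule in every undominated equilibrium (Corollary \ref{undom}).

Second, we show that the result cannot be extended to correlated equilibrium, for any number of agents (Theorem \ref{corr}). Any finite mechanism without transfers whose correlated equilibria are always individually rational has a pure Nash equilibrium in which nobody is hired. Under this requirement, that defect of stable rules is shared by all finite mechanisms.

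The closest earlier results are due to Kara and S\"onmez (1996, 1997) and Haake and Klaus (2009). They prove that the stable correspondence is implementable in \emph{pure} Nash equilibrium by verifying general sufficient conditions in the tradition of Maskin (1999). The mechanisms behind such conditions use integer or modulo games. As Jackson (1992) stresses, the former are infinite and the latter can have unwanted mixed equilibria. He also shows that a rule can be implementable in pure equilibrium although no finite mechanism avoids such equilibria. Simpler matching games are known under refinements: undominated equilibrium for marriage markets (Alcalde, 1996) and subgame perfection for college admissions (Alcalde and Romero-Medina, 2000). Randomizing over stable rules does not remove the unstable equilibria (Bailey and Tovey, 2021).

In general environments, Mezzetti and Renou (2012) study mixed Nash implementation for all cardinal representations, and Bochet (2007) and Beno\^it and Ok (2008) use lotteries to dispense with no veto power. Their general constructions use integer games. Among finite mechanisms, that of Abreu and Matsushima (1992) is approximate, and that of Chatterji, Kunimoto and Ramos (2023) tolerates certain unwanted mixed equilibria. Exact finite implementation is obtained with transfers by Chen, Kunimoto, Sun and Xiong (2022) in mixed equilibrium, and by Banerjee, Chen and Sun (2025) in correlated equilibrium. To our knowledge, Theorem \ref{main} is the first exact implementation of the stable correspondence in mixed Nash equilibrium by a finite mechanism with both sides strategic and no transfers.

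Several ingredients are borrowed. Describing stability by sets of available partners follows Adachi (2000), Hatfield and Milgrom (2005) and Segal (2007). Eliciting an agent's own preference and using it to check the reports of others follows Abreu and Matsushima (1992), Jackson, Palfrey and Srivastava (1994), Sj\"ostr\"om (1994) and Chen et al.\ (2022). Our replacement for fines is a variant of the three-player matching pennies game of Jordan (1993), in which a player's stake is switched on only by the other players. The proof of Theorem \ref{corr} builds on the duality of Hart and Schmeidler (1989) and Nau and McCardle (1990), and on the dual reduction of Myerson (1997).

Section \ref{model} contains the model. Section \ref{results} constructs the mechanism and proves the results. Section \ref{remarks} discusses their limits.

\section{Model and preliminaries}\label{model}

Let $F$ and $W$ be disjoint, finite, nonempty sets of \textbf{firms} and \textbf{workers}, and let $N=F\cup W$. Throughout, $X$ denotes one of the two sides and $Y$ the other. Each firm has a fixed \textbf{quota} $q_f\in\{1,\dots,|W|\}$, and $q_w=1$ for each worker. For $a\in X$, let $\mathcal A_a=\{S\subseteq Y:|S|\le q_a\}$.

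A \textbf{preference} of $a$ is a strict linear order $P_a$ on $\mathcal A_a$. Its \textbf{choice function} assigns to each $S\subseteq Y$ the best element $C^P_a(S)$ of $\mathcal A_a$ contained in $S$. Thus $C^P_a(S')=C^P_a(S)$ whenever $C^P_a(S)\subseteq S'\subseteq S$. Firms' preferences are \textbf{substitutable}: $C^P_f(S)\cap S'\subseteq C^P_f(S')$ whenever $S'\subseteq S$. Let $\mathcal P=\prod_{a\in N}\mathcal P_a$ be the finite set of all such profiles.\footnote{Taking $q_f=|W|$ for each firm gives the model of Juarez et al.\ (2023). They start from substitutable and consistent choice functions. Each such function is induced by a strict preference, namely any linear extension of the antisymmetric and transitive relation $S\succeq T\iff S=C_f(S\cup T)$.} We write $P$ for the true profile and $\theta$ for an announced one. The part of $\theta$ that concerns side $X$ is $\theta_X$.

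\begin{definition}
A \textbf{matching} $\mu$ assigns a set $\mu(a)\in\mathcal A_a$ to each $a\in N$, in such a way that $w\in\mu(f)$ if and only if $f\in\mu(w)$.
\end{definition}

A matching $\mu$ is \textbf{individually rational} at $P$ if $C^P_a(\mu(a))=\mu(a)$ for each $a$. A pair $(f,w)$ \textbf{blocks} $\mu$ if $\{f\}\,P_w\,\mu(w)$ and $w\in C^P_f(\mu(f)\cup\{w\})$. An individually rational matching with no blocking pair is \textbf{stable}. The set $S(P)$ of stable matchings is nonempty for each $P\in\mathcal P$ (Kelso and Crawford, 1982; Roth and Sotomayor, 1990, Chapter 6). A \textbf{stable rule} is a function $\psi$ with $\psi(P)\in S(P)$ for each $P\in\mathcal P$.

Given $\mu$ and $\theta\in\mathcal P$, define the \textbf{budget sets}
\begin{align*}
B_w(\mu,\theta)&=\{f\in F:\theta_w\text{ ranks }\mu(w)\text{ weakly above }\{f\}\},\\
B_f(\mu,\theta)&=\{w\in W:\theta_w\text{ ranks }\{f\}\text{ weakly above }\mu(w)\}.
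\end{align*}
Note that $\mu(a)\subseteq B_a(\mu,\theta)$. The following facts are standard.

\begin{lemma}\label{budget}
Let $P,\theta\in\mathcal P$ and let $\mu$ be a matching.
\begin{enumerate}[(i)]
\item If $\mu\in S(\theta)$, then $C^\theta_a(B_a(\mu,\theta))=\mu(a)$ for each $a$.
\item If $C^P_a(B_a(\mu,\theta))=\mu(a)$ for each $a$, then $\mu\in S(P)$.
\item If $\mu\in S(P)$, there is $\theta'\in\mathcal P$ with $\theta'_W=P_W$ and $S(\theta')=\{\mu\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $B_a=B_a(\mu,\theta)$.

(i) For workers, this follows from individual rationality. If $w\in C^\theta_f(B_f)\setminus\mu(f)$, substitutability gives $w\in C^\theta_f(\mu(f)\cup\{w\})$, so $(f,w)$ blocks. Hence $C^\theta_f(B_f)\subseteq\mu(f)\subseteq B_f$, and $C^\theta_f(B_f)=C^\theta_f(\mu(f))=\mu(f)$.

(ii) Individual rationality is immediate. Let $w\notin\mu(f)$. Either $f\in B_w$, and then $\mu(w)\,P_w\,\{f\}$, or $w\in B_f$, and then $C^P_f(\mu(f)\cup\{w\})=\mu(f)$. So $(f,w)$ does not block.

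(iii) Give each firm $f$ a strict additive preference with positive weights on $\mu(f)$ and negative weights elsewhere. Its choice function $S\mapsto S\cap\mu(f)$ is substitutable. If $\nu\in S(\theta')$, then $\nu(f)\subseteq\mu(f)$ for each $f$. A worker in $\mu(f)\setminus\nu(f)$ would be unmatched at $\nu$ and would block with $f$. Hence $\nu=\mu$.
\end{proof}

Agents evaluate lotteries by expected utility. A \textbf{market} is a profile $u$ of one-to-one functions $u_a:\mathcal A_a\to\mathbb R$ whose induced preference profile $P$ belongs to $\mathcal P$. We normalize $u_a(\emptyset)=0$.

A \textbf{finite mechanism} $\Gamma=(M,g)$ consists of a product $M=\prod_a M_a$ of finite nonempty message sets and a function $g$ from $M$ to lotteries over matchings. There are no transfers. In the game $(\Gamma,u)$, the payoff $v_a(m)$ is the expectation of $u_a(\mu(a))$ under $g(m)$. A \textbf{Nash equilibrium} may be pure or mixed.

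\begin{definition}\label{impl}
A mechanism $\Gamma$ \textbf{implements the stable correspondence in mixed Nash equilibrium} if, for each market $u$ with preference profile $P$,
\begin{enumerate}[(i)]
\item each matching that occurs with positive probability in a Nash equilibrium of $(\Gamma,u)$ belongs to $S(P)$;
\item each $\mu\in S(P)$ occurs with probability one in some pure Nash equilibrium of $(\Gamma,u)$.
\end{enumerate}
\end{definition}

\section{Implementation by finite mechanisms}\label{results}

\subsection{The mechanism}

In this subsection and the next, $|F|\ge7$ and $|W|\ge7$. Fix a stable rule $\psi$, and write $\mu^\theta=\psi(\theta)$ and $B^\theta_a=B_a(\mu^\theta,\theta)$. We construct a mechanism $\Gamma^\psi$.

The idea is as follows. Everyone announces a preference profile. If the rest of her side agrees on $\theta$, an agent may choose from her budget set. Disagreement puts a possible partner at stake and makes agents raise flags. Raised flags give a strict incentive to report the truth. Once the reports agree, the flags themselves cannot be sustained.

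\paragraph{Messages.}
Fix a cyclic order on each \textbf{triple}, that is, on each set $K$ of three agents from the same side. When $K$ is understood, $a^+$ and $a^-$ are the successor and predecessor of $a\in K$. A message of $a$ consists of a profile $\theta^a\in\mathcal P$ and a bit $z_a^K\in\{0,1\}$ for each triple $K\ni a$. If $z_a^K=1$, she \textbf{raises flag $K$}. We call $\theta^a_a$ her \textbf{own report} and denote its choice function by $\widehat C_a$.

For each side $X$ and each $\theta$, fix a triple $K_X(\theta)\subseteq X$ and an agent $y_X(\theta)\in Y$ such that
\begin{equation}\label{spare}
y_X(\theta)\notin\mu^\theta(x)\quad\text{for each }x\in K_X(\theta).
\end{equation}
For $X=F$, take any worker and three firms that do not employ her. For $X=W$, take any three workers and a firm that employs none of them.

\begin{definition}
Fix a message profile, $\theta\in\mathcal P$ and $a\in X$.
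\begin{enumerate}[(i)]
\item Agent $a$ \textbf{endorses} $\theta$ if $\theta^a=\theta$, or if $a$ is a firm with $\mu^\theta(a)=W=\widehat C_a(W)$.
\item Agent $a$ is \textbf{calm at} $\theta$ if she endorses $\theta$ and, in case $a\in K_X(\theta)$, does not raise flag $K_X(\theta)$. A set of agents is calm at $\theta$ if all its members are. It is \textbf{calm} if it is calm at some profile.
\item Agent $a$ is \textbf{secure} (at $\theta$) if $X\setminus\{a\}$ is calm (at $\theta$).
\item Agent $a$ is \textbf{free} if there is no $x\in X\setminus\{a\}$ such that $X\setminus\{a,x\}$ is calm.
\end{enumerate}
\end{definition}

Whether $a$ is secure at $\theta$, or free, depends only on the messages of $X\setminus\{a\}$. For each $\theta$, the second clause of (i) can apply to at most one agent. Consequently,
\begin{equation}\label{three}
\text{if three agents each endorse both $\theta$ and $\theta'$, then }\theta=\theta'.
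\end{equation}
In particular, an agent is secure at no more than one profile, and
\begin{equation}\label{two}
\text{if $a\in X$ is secure at $\theta$ and another member of $X$ is secure, then $X$ is calm at $\theta$.}
\end{equation}

\paragraph{Scores.}
For $a\in X$ and $b\in Y$, define
\begin{equation}\label{score}
\begin{split}
s_a^b(m)={}&\bigl|\{K\ni a:z_a^K\ne z_{a^+}^K\}\bigr|
+\bigl|\{x\in X\setminus\{a\}:\theta^a_x=\theta^x_x\}\bigr|\\
&+\bigl|\{d\in Y\setminus\{b\}:\theta^a_Y=\theta^d_Y\}\bigr|.
\end{split}
\end{equation}
This score depends neither on the own report of $a$ nor on the message of $b$. Let $L>0$ be an upper bound on all scores. When $a$ \textbf{plays for} $b$, she receives $\{b\}$ with probability
\[
\frac12+\frac{s_a^b(m)}{2L}\quad\text{if $\theta^a_a$ ranks $\{b\}$ above $\emptyset$},
\qquad
\frac12-\frac{s_a^b(m)}{2L}\quad\text{otherwise},
\]
and she receives $\emptyset$ with the remaining probability.

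\paragraph{Prizes.}
Fix an order on each side. If $a\in X$ is not secure, her \textbf{prize} $b_a\in Y$ is determined from the messages of $X\setminus\{a\}$ by the first case that applies.
\begin{enumerate}[(a)]
\item If all members of $X\setminus\{a\}$ endorse a common $\theta$, then $b_a=y_X(\theta)$.
\item If $X\setminus\{a,x\}$ is calm at $\theta$ for some $x\in X\setminus\{a\}$ and some $\theta$, then $b_a$ is the first agent of $Y\setminus\widehat C_x(\mu^\theta(x))$.
\item Otherwise, $b_a$ is the first agent of $Y$.
\end{enumerate}

\paragraph{Outcomes.}
After receiving the messages, the mechanism draws a side $X$, an agent $a\in X$, and one of the three rounds below. All draws are uniform. The round specifies the partners of the members of $X$. Those to whom it gives nothing are unmatched.

\begin{description}
\item[Round 1.] Draw $S,T\in\mathcal A_a$. Each $x\in X$ who is secure at some $\theta$ receives $\widehat C_x(B_x^\theta)$. If $a$ is free, she receives the better of $S$ and $T$ according to her own report.

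\item[Round 2.] Each $x\in X$ who is secure at some $\theta$ receives $\widehat C_x(\mu^\theta(x))$. If $a$ is not secure, she plays for $b_a$.

\item[Round 3.] Draw distinct $b,c\in Y$. Say that $c$ \textbf{objects} to $\theta$ if $c$ does not endorse $\theta$ and $c\notin\mu^\theta(a)$. Let $x\in X$ be secure at $\theta$. If $c$ does not object to $\theta$, then $x$ receives $\mu^\theta(x)$. If $c$ objects, then $x$ receives $\mu^\theta(x)\setminus\{b\}$ when $x\ne a$, and plays for $b$ when $x=a$.
\end{description}

We first check that this defines a mechanism. By Lemma \ref{budget}(i) and the definition of endorsement,
\begin{equation}\label{endorse}
\text{if $x$ endorses $\theta$, then }\widehat C_x(B_x^\theta)=\widehat C_x(\mu^\theta(x))=\mu^\theta(x).
\end{equation}

\begin{lemma}\label{feasible}
Prizes are well defined, and each round produces a matching. When side $X$ is drawn, the distribution of the set of partners of any $y\in Y$ does not depend on $m_y$.
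\end{lemma}

\begin{proof}
\textbf{Prizes.} Let $a\in X$ not be secure. We show that $b_a$ is well defined and that no secure agent receives $b_a$ in Round 2.

In case (a), $\theta$ is unique by \eqref{three}. If $x$ is secure, then she is secure at $\theta$, again by \eqref{three}. Since $X\setminus\{a\}$ is not calm, $x$ belongs to $K_X(\theta)$ and raises that flag. Thus $b_a\notin\mu^\theta(x)$ by \eqref{spare}.

In case (b), suppose that both $(x,\theta)$ and $(x',\theta')$ qualify. Then $\theta=\theta'$ by \eqref{three}, and $x=x'$ because $X\setminus\{a\}$ is not calm. Since case (a) fails, $x$ does not endorse $\theta$. It follows that $\widehat C_x(\mu^\theta(x))\ne Y$, for otherwise $x$ would be a firm with $\mu^\theta(x)=W=\widehat C_x(W)$. So $b_a$ exists. Only $x$ can be secure, and only at $\theta$, and then she does not receive $b_a$.

In case (c), no member of $X$ is secure.

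\textbf{Feasibility.} Each $x\in X$ receives an element of $\mathcal A_x$. If two or more agents are secure, then by \eqref{two} and \eqref{endorse} there is a $\theta$ such that each $x\in X$ is secure at $\theta$ and receives $\mu^\theta(x)$, unless there is an objection. An objection deletes from $\mu^\theta$ all pairs containing $a$ or $b$, and possibly adds the pair formed by $a$ and $b$. The result is a matching.

Now suppose that at most one agent is secure. If $a$ is free, nobody is secure. So in Rounds 1 and 3 at most one member of $X$ is matched. In Round 2, the assigned sets are disjoint by the first part of the proof.

\textbf{The other side.} Round 1 does not use the messages of $Y$. Round 2 uses them only through $s_a^{b_a}$. This score affects no member of $Y$ except $b_a$, and does not depend on her message. In Round 3, the lottery of an agent $y\ne c$ depends only on the messages of $X\cup\{c\}$ and, if $y=b$, on $s_a^b$. Finally, the partners of $c$ are the agents $x$ who are secure at some $\theta$ with $c\in\mu^\theta(x)$, whether or not $c$ objects.
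\end{proof}

\subsection{The stable correspondence in mixed Nash equilibrium}

Fix a market $u$ with preference profile $P$. For $a\in X$ and $b\in Y$, let $\rho_a^b(m_{-a})$ be the probability, over the draws of the mechanism, that $a$ plays for $b$. It does not depend on $m_a$. Define the \textbf{stakes} of $a$ by
\[
\omega_a^b(m_{-a})=\rho_a^b(m_{-a})\,\frac{|u_a(\{b\})|}{2L},
\qquad
\omega_a=\sum_{b\in Y}\omega_a^b .
\]
Since $u_a(\{b\})\ne0$, we have $\omega_a>0$ exactly when $a$ plays for someone in some draw. In particular, $\omega_a>0$ whenever $a$ is not secure.

Given a mixed strategy profile, \emph{surely} means with probability one. Agent $a$ is \textbf{active} if $\E[\omega_a]>0$. We write $h_a^K$ for the probability that she raises flag $K$.

\begin{lemma}\label{best}
Let $a\in X$.
\begin{enumerate}[(i)]
\item Replacing a false own report by $P_a$, with the rest of $m_a$ unchanged, weakly increases $v_a(m)$. The increase is strict if $a$ is free.
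\item In a Nash equilibrium, consider any message that $a$ uses. For each $x\in X\setminus\{a\}$, its component $\theta^a_x$ maximizes
$t\mapsto\E[\omega_a\mathbf 1\{\theta^x_x=t\}]$. Its component $\theta^a_Y$ maximizes
\[
t\mapsto\E\Bigl[\sum_{b\in Y}\omega_a^b\,\bigl|\{d\in Y\setminus\{b\}:\theta^d_Y=t\}\bigr|\Bigr].
\]
\item In a Nash equilibrium, let $K\ni a$ and $G_a^K=\E[\omega_a(1-2z_{a^+}^K)]$. If $h_a^K>0$, then $G_a^K\ge0$. If $a$ is active and $h_{a^+}^K\in\{0,1\}$, then $h_a^K=1-h_{a^+}^K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $m_{-a}$. If side $Y$ is drawn, $m_a$ does not affect the lottery of $a$, by Lemma \ref{feasible}. In each draw with side $X$, agent $a$ receives a fixed set, or receives her reported best element of a fixed menu, or plays for a fixed agent. Which case occurs, and the set, menu or agent involved, do not depend on $m_a$. Therefore
\begin{equation}\label{payoff}
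v_a(m)=V_a(\theta_a^a,m_{-a})+\sum_{b\in Y}\varepsilon_b\,\omega_a^b(m_{-a})\,s_a^b(m).
\end{equation}
Here $\varepsilon_b=1$ if $\theta_a^a$ and $P_a$ compare $\{b\}$ and $\emptyset$ in the same way, and $\varepsilon_b=-1$ otherwise. The term $V_a$ collects the utility from menu choices and all terms independent of $m_a$.

A truthful own report maximizes $V_a$, makes each $\varepsilon_b$ equal to $1$, and leaves the nonnegative scores unchanged. If $a$ is free, Round 1 offers her every pair $S,T$ with positive probability, so $P_a$ is the unique maximizer of $V_a$. This proves (i).

By (i), a best response remains one when its own report is replaced by $P_a$. With a truthful own report, \eqref{score} and \eqref{payoff} express the expected payoff as a constant plus one term for each of the components $z_a^K$, $\theta_x^a$ $(x\in X\setminus\{a\})$ and $\theta_Y^a$. These components can be chosen independently, so each maximizes its own term. This gives (ii).

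The gain from raising flag $K$ is $G_a^K$. It equals $\E[\omega_a]$ if $h_{a^+}^K=0$, and $-\E[\omega_a]$ if $h_{a^+}^K=1$. This gives (iii).
\end{proof}

\begin{theorem}\label{main}
Let $|F|\ge7$ and $|W|\ge7$, let the quotas be arbitrary, and let $\psi$ be a stable rule on the domain $\mathcal P$ of strict substitutable preferences. Then the finite mechanism $\Gamma^\psi$ implements the stable correspondence in mixed Nash equilibrium. Moreover, each Nash equilibrium yields a single matching with probability one.
\end{theorem}

\begin{proof}
We verify the two items of Definition \ref{impl}.

\medskip\noindent$\boldsymbol{(i)}$ Fix a Nash equilibrium. Its support is a product set. We use the following observation twice.

\begin{quote}
$(\ast)$ Let $a\in X$. Suppose that, at each message profile in the support, there is a $\theta$ at which all but at most one member of $X\setminus\{a\}$ are calm. Then this $\theta$ is the same throughout the support.
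\end{quote}

Indeed, take two message profiles in the support that differ in at most one coordinate, with associated $\theta$ and $\theta'$. At least $|X|-4\ge3$ agents send the same message in both and endorse both $\theta$ and $\theta'$. So $\theta=\theta'$ by \eqref{three}. Any two points of a product set are joined by changing one coordinate at a time, which proves $(\ast)$.

Call a side \textbf{quiet} if some member is surely secure, and \textbf{noisy} otherwise. Every member of a noisy side is active.

\medskip\noindent\textbf{(1) If $X$ is quiet, there is a $\theta$ such that $X$ is surely calm at $\theta$ and no member of $K_X(\theta)$ is active.}

Let $a_0$ be surely secure. By $(\ast)$, she is surely secure at a fixed $\theta$. Let $K=K_X(\theta)$, and choose $a\in K$ such that neither $a$ nor $a^+$ is $a_0$. Then $h_a^K=h_{a^+}^K=0$. By Lemma \ref{best}(iii), $a$ is not active, so she too is surely secure. By \eqref{two}, $X$ is surely calm at $\theta$. Thus $h_x^K=0$ for each $x\in K$, and Lemma \ref{best}(iii) shows that no member of $K$ is active.

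\medskip\noindent\textbf{(2) If $X$ is noisy, then for each $a\in X$ we have $h_a^K>0$ for each $K\ni a$, and $\theta^a_X=P_X$ surely.}

Suppose that $h_a^K=0$. Applying Lemma \ref{best}(iii) to $a^-$, $a^+$ and $a$ in turn gives $h_{a^-}^K=1$, $h_{a^+}^K=0$ and $h_a^K=1$, a contradiction.

Next, suppose that some $a\in X$ is free with probability zero. By $(\ast)$, there is a fixed $\theta$ at which all but at most one member of $X\setminus\{a\}$ are surely calm. But $K_X(\theta)\setminus\{a\}$ has at least two members. By independence, they raise flag $K_X(\theta)$ together with positive probability, a contradiction.

So each member of $X$ is free with positive probability, and her own report is surely truthful by Lemma \ref{best}(i). Since each $a\in X$ is active, Lemma \ref{best}(ii) gives $\theta^a_x=P_x$ surely for each $x\in X\setminus\{a\}$.

\medskip\noindent\textbf{(3) There is a profile that all agents surely endorse.}

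Define $\theta^*\in\mathcal P$ one side at a time. If $X$ is noisy, let $\theta^*_X=P_X$. If $X$ is quiet, let $\theta^*_X=\theta_X$ for the profile $\theta$ of step (1). On either side $Y$, all but at most one member $d$ surely announce $\theta^d_Y=\theta^*_Y$.

Let $X$ be noisy and $a\in X$. For each $b\in Y$, the number of agents $d\in Y\setminus\{b\}$ with $\theta^d_Y=t$ is surely at least five if $t=\theta^*_Y$, and at most one otherwise. Since $a$ is active, Lemma \ref{best}(ii) gives $\theta^a_Y=\theta^*_Y$. With step (2), every member of a noisy side surely announces $\theta^*$. This proves the claim if both sides are noisy.

Otherwise, let $X$ be quiet, with $\theta$ as in step (1). Whether $Y$ is quiet or noisy, all its members surely endorse some fixed $\theta'$. Suppose that $\theta'\ne\theta$, and fix a message profile in the support. By \eqref{three}, at least five members of $Y$ do not endorse $\theta$. Since each worker has at most one employer, we can choose one of them, $c$, and an agent $a\in K_X(\theta)$ with $c\notin\mu^\theta(a)$. When Round 3 is drawn with this $a$ and $c$, agent $c$ objects and $a$ plays for $b$. Hence $a$ is active, contradicting step (1). So $\theta'=\theta$.

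From now on, $\theta$ denotes the profile that all agents surely endorse.

\medskip\noindent\textbf{(4) All agents are surely calm at $\theta$.}

Suppose that $X$ is noisy. Let $K=K_X(\theta)$, drop the superscript $K$, and take $a\in K$. Consider any message profile in the support. If $z_{a^+}=z_{a^-}=0$, then $a$ is secure at $\theta$ and nobody objects, so $\omega_a=0$. Otherwise $a$ is not secure, and she plays only in Round 2, for $y_X(\theta)$. In that case $\omega_a$ equals a constant $\kappa_a>0$. By independence,
\[
G_a=\kappa_a\bigl[(1-h_{a^+})\,h_{a^-}-h_{a^+}\bigr].
\]
By step (2) and Lemma \ref{best}(iii), all three probabilities are positive and $G_a\ge0$. Thus
\[
h_{a^-}>(1-h_{a^+})\,h_{a^-}\ge h_{a^+}\qquad\text{for each }a\in K.
\]
Summing over $a\in K$ gives a contradiction. So both sides are quiet, and the claim follows from step (1) and \eqref{three}.

\medskip\noindent\textbf{(5) The outcome is surely $\mu^\theta$, and $\mu^\theta\in S(P)$.}

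By step (4) and \eqref{endorse}, every draw produces $\mu^\theta$. If an agent $a$ deviates, she remains secure at $\theta$. When her side is drawn, she receives $\widehat C_a(B_a^\theta)$, $\widehat C_a(\mu^\theta(a))$ and $\mu^\theta(a)$ in Rounds 1, 2 and 3, respectively. When the other side is drawn, she receives $\mu^\theta(a)$, by Lemma \ref{feasible}.

If $C_a^P(B_a^\theta)\ne\mu^\theta(a)$, a truthful own report makes her strictly better off in Round 1 of her side and no worse off in any other draw. Hence $C_a^P(B_a^\theta)=\mu^\theta(a)$ for each $a$. By Lemma \ref{budget}(ii), $\mu^\theta\in S(P)$.

\medskip\noindent$\boldsymbol{(ii)}$ Let $\mu\in S(P)$. By Lemma \ref{budget}(iii), there is $\theta$ with $\mu^\theta=\mu$ and $\theta_W=P_W$. Then $B_a^\theta=B_a(\mu,P)$, so Lemma \ref{budget}(i) gives $C_a^P(B_a^\theta)=\mu(a)$ for each $a$. Let everyone announce $\theta$ and raise no flag. The outcome is $\mu$. As in step (5), a deviation by $a$ gives her a lottery over feasible subsets of $B_a^\theta$, none of which she prefers to $\mu(a)$. This message profile is therefore a Nash equilibrium.
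\end{proof}

The set of equilibrium outcomes does not depend on $\psi$. The rule determines which outcome survives a mild refinement. Call a Nash equilibrium \textbf{undominated} if it uses no weakly dominated message. Every finite game has a trembling-hand perfect equilibrium, and every such equilibrium is undominated (Selten, 1975).

\begin{corollary}\label{undom}
Under the assumptions of Theorem \ref{main}, suppose that $\psi$ depends on preferences only through their choice functions. Then, in each market, every undominated Nash equilibrium of $\Gamma^\psi$ yields $\psi(P)$. In particular, so does every trembling-hand perfect equilibrium.
\end{corollary}

\begin{proof}
An agent is free if all others on her side raise all their flags. By Lemma \ref{best}(i), any message with a false own report is therefore weakly dominated. Take an undominated equilibrium, and let $\theta$ be the profile that all agents surely endorse. Then $\theta_a=P_a$ for each $a$, except possibly for a firm $f$ with $\mu^\theta(f)=W$. Since $\mu^\theta$ is stable at both $\theta$ and $P$, such a firm has $C_f^\theta(W)=C_f^P(W)=W$. By substitutability, both choice functions are the identity. Hence $\psi(\theta)=\psi(P)$.
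\end{proof}

\subsection{The stable correspondence in correlated equilibrium}

The proof of Theorem \ref{main} relies on agents randomizing independently. We now show that this cannot be avoided. In this subsection, $F$ and $W$ are any nonempty finite sets.

\begin{definition}
A probability distribution $\lambda$ on $M$ is a \textbf{correlated equilibrium} of $(\Gamma,u)$ if, for each $a\in N$ and all $s,t\in M_a$,
\begin{equation}\label{ce}
\sum_{m_{-a}}\lambda(s,m_{-a})\bigl[v_a(t,m_{-a})-v_a(s,m_{-a})\bigr]\le0.
\end{equation}
\end{definition}

The \textbf{empty matching} leaves all agents unmatched. The next lemma says that, if one side has nothing to lose, the empty matching can be the only correlated equilibrium outcome only when the other side can impose it.

\begin{lemma}\label{force}
Let $\Gamma$ be a finite mechanism and $u$ a market in which $u_x\ge0$ for each $x\in X$. Suppose that every correlated equilibrium of $(\Gamma,u)$ surely yields the empty matching. Then side $Y$ has a message profile $\overline m_Y$ such that $g(m_X,\overline m_Y)$ is the empty matching for every $m_X$.
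\end{lemma}

\begin{proof}
Let $p(m)$ be the probability that $g(m)$ is not the empty matching. For $x\in X$, we have $v_x\ge0$, and $v_x(m)=0$ whenever $p(m)=0$.

By hypothesis, no nonnegative vector $\lambda$ satisfying \eqref{ce} has $\sum_m\lambda(m)p(m)>0$. Farkas' lemma gives numbers $\alpha_a(s,t)\ge0$ such that, for each $m\in M$,
\[
\sum_{a\in N}\sum_{t\in M_a}\alpha_a(m_a,t)\bigl[v_a(t,m_{-a})-v_a(m)\bigr]\ge p(m).
\]
Let $Q_a$ be the matrix with off-diagonal entries $\alpha_a(s,t)$ and zero row sums. The inequality becomes
\begin{equation}\label{dual}
\sum_{a\in N}\sum_{t\in M_a}Q_a(m_a,t)\,v_a(t,m_{-a})\ge p(m).
\end{equation}

Draw an arc from $s$ to $t\ne s$ when $Q_a(s,t)>0$. Call the strongly connected components of this graph the \emph{classes} of $a$. For each $y\in Y$, fix a class $Z_y$ that no arc leaves. It suffices to show that $p(m)=0$ whenever $m_y\in Z_y$ for each $y\in Y$.

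Suppose not. Then there are classes $Z_x$, $x\in X$, such that $p$ is not identically zero on $Z=\prod_{a\in N}Z_a$. As long as this property can be preserved, replace one $Z_x$ by a different class reachable from it. The process stops, because reachability between distinct classes is acyclic. At that point,
\begin{equation}\label{last}
p(t,m_{-x})=0\quad\text{if $x\in X$, $m\in Z$, and $t\notin Z_x$ is reachable from $Z_x$.}
\end{equation}

For each $a$, adding a large multiple of the identity to the restriction of $Q_a$ to $Z_a$ gives a nonnegative irreducible matrix. By the Perron--Frobenius theorem, it has a strictly positive left eigenvector. So there are a probability vector $\pi_a$ with support $Z_a$ and a real number $\delta_a$ such that
\[
(\pi_aQ_a)(t)=-\delta_a\pi_a(t)\quad\text{for each }t\in Z_a.
\]
The restricted matrix has nonpositive row sums, so summing over $t\in Z_a$ gives $\delta_a\ge0$. For $y\in Y$, no arc leaves $Z_y$. Hence $\delta_y=0$ and $\pi_yQ_y=0$.

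Average \eqref{dual} with respect to the product distribution $\pi$. The right side is positive. On the left side, agent $a$ contributes
\[
\sum_{t\in M_a}(\pi_aQ_a)(t)\,v_a(t,\pi_{-a}).
\]
This is zero for $a\in Y$. For $a\in X$, the terms with $t\notin Z_a$ vanish: either $(\pi_aQ_a)(t)=0$, or $t$ is reachable from $Z_a$ and \eqref{last} gives $v_a(t,\pi_{-a})=0$. The remaining terms sum to $-\delta_av_a(\pi)\le0$. So the left side is nonpositive, a contradiction.
\end{proof}

\begin{theorem}\label{corr}
Let $\Gamma$ be a finite mechanism such that, in each market, every correlated equilibrium yields only individually rational matchings. Then there is a message profile that yields the empty matching and is a pure Nash equilibrium in every market. Consequently, no finite mechanism yields only stable matchings in all correlated equilibria of all markets.
\end{theorem}

\begin{proof}
Given a side $X$, consider a market with strict additive utilities in which the members of $X$ put positive weights on all partners and the members of $Y$ put negative weights on all partners. These preferences are substitutable for any quotas. Only the empty matching is individually rational, so Lemma \ref{force} applies.

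Taking first $X=F$ and then $X=W$, we obtain $\overline m_W$ and $\overline m_F$, each of which imposes the empty matching whatever the other side sends. A unilateral deviation from $(\overline m_F,\overline m_W)$ leaves one of them intact, so it does not change the outcome. Hence this profile is a Nash equilibrium, and thus a correlated equilibrium, in every market. Its outcome is unstable whenever some firm and some worker prefer each other to being unmatched.
\end{proof}

\section{Concluding remarks}\label{remarks}

Strategic behavior by both sides need not prevent a finite mechanism from guaranteeing stability. With strict substitutable preferences, complete information and at least seven agents on each side, lotteries over matchings can do the work of both integer games and fines. For correlated equilibrium, no finite mechanism without transfers succeeds on the same domain.

Both results have limits. The number seven comes from observation $(\ast)$. We do not claim that it is minimal, and we do not settle smaller markets. Our mechanism asks each agent for a whole preference profile and randomizes out of equilibrium, so it is a possibility result and not a proposal for a clearinghouse. We do not know whether a deterministic finite mechanism can do the same.

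Finally, the proof of Theorem \ref{corr} uses its hypothesis in only two markets, in each of which one side accepts everyone and the other accepts no one. It leaves open correlated implementation on domains that exclude these markets, such as the one in which all partners are acceptable.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Abreu, D. and H. Matsushima (1992): ``Virtual implementation in iteratively undominated strategies: complete information,'' \emph{Econometrica}, 60, 993--1008.

Adachi, H. (2000): ``On a characterization of stable matchings,'' \emph{Economics Letters}, 68, 43--49.

Alcalde, J. (1996): ``Implementation of stable solutions to marriage problems,'' \emph{Journal of Economic Theory}, 69, 240--254.

Alcalde, J. and A. Romero-Medina (2000): ``Simple mechanisms to implement the core of college admissions problems,'' \emph{Games and Economic Behavior}, 31, 294--302.

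Bailey, J. P. and C. A. Tovey (2021): ``Conditions for stability in strategic matching,'' arXiv:2108.04381.

Banerjee, S., Y.-C. Chen and Y. Sun (2025): ``Correlated equilibrium implementation: navigating toward social optima with learning dynamics,'' arXiv:2506.03528.

Beno\^it, J.-P. and E. A. Ok (2008): ``Nash implementation without no-veto power,'' \emph{Games and Economic Behavior}, 64, 51--67.

Bochet, O. (2007): ``Nash implementation with lottery mechanisms,'' \emph{Social Choice and Welfare}, 28, 111--125.

Chatterji, S., T. Kunimoto and P. Ramos (2023): ``Compellingness in Nash implementation,'' working paper, Singapore Management University.

Chen, Y.-C., T. Kunimoto, Y. Sun and S. Xiong (2022): ``Maskin meets Abreu and Matsushima,'' \emph{Theoretical Economics}, 17, 1683--1717.

Haake, C.-J. and B. Klaus (2009): ``Monotonicity and Nash implementation in matching markets with contracts,'' \emph{Economic Theory}, 41, 393--410.

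Hart, S. and D. Schmeidler (1989): ``Existence of correlated equilibria,'' \emph{Mathematics of Operations Research}, 14, 18--25.

Hatfield, J. W. and P. R. Milgrom (2005): ``Matching with contracts,'' \emph{American Economic Review}, 95, 913--935.

Jackson, M. O. (1992): ``Implementation in undominated strategies: a look at bounded mechanisms,'' \emph{Review of Economic Studies}, 59, 757--775.

Jackson, M. O., T. R. Palfrey and S. Srivastava (1994): ``Undominated Nash implementation in bounded mechanisms,'' \emph{Games and Economic Behavior}, 6, 474--501.

Jordan, J. S. (1993): ``Three problems in learning mixed-strategy Nash equilibria,'' \emph{Games and Economic Behavior}, 5, 368--386.

Juarez, N., P. B. Manasero and J. Oviedo (2023): ``Nash implementation in a many-to-one matching market,'' arXiv:2305.13956.

Kara, T. and T. S\"onmez (1996): ``Nash implementation of matching rules,'' \emph{Journal of Economic Theory}, 68, 425--439.

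Kara, T. and T. S\"onmez (1997): ``Implementation of college admission rules,'' \emph{Economic Theory}, 9, 197--218.

Kelso, A. S. and V. P. Crawford (1982): ``Job matching, coalition formation, and gross substitutes,'' \emph{Econometrica}, 50, 1483--1504.

Maskin, E. (1999): ``Nash equilibrium and welfare optimality,'' \emph{Review of Economic Studies}, 66, 23--38.

Mezzetti, C. and L. Renou (2012): ``Implementation in mixed Nash equilibrium,'' \emph{Journal of Economic Theory}, 147, 2357--2375.

Myerson, R. B. (1997): ``Dual reduction and elementary games,'' \emph{Games and Economic Behavior}, 21, 183--202.

Nau, R. F. and K. F. McCardle (1990): ``Coherent behavior in noncooperative games,'' \emph{Journal of Economic Theory}, 50, 424--444.

Roth, A. E. and M. Sotomayor (1990): \emph{Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis}, Cambridge University Press.

Segal, I. (2007): ``The communication requirements of social choice rules and supporting budget sets,'' \emph{Journal of Economic Theory}, 136, 341--378.

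Selten, R. (1975): ``Reexamination of the perfectness concept for equilibrium points in extensive games,'' \emph{International Journal of Game Theory}, 4, 25--55.

Sj\"ostr\"om, T. (1994): ``Implementation in undominated Nash equilibria without integer games,'' \emph{Games and Economic Behavior}, 6, 502--511.

\endgroup

\end{document}
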